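# Universal computation under constant voltage in circuits of identical volatile memristors with hard saturation and a large OFF/ON ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit made only of memristors and constant voltage sources is usually expected to relax to an equilibrium, and thus to perform at best a local optimization. We show that it can instead run an arbitrary finite-state computation forever. We consider identical current-controlled memristors that decay to the high-resistance state and saturate sharply. We assume that $R_{off}/R_{on}$ exceeds an absolute constant, which we do not estimate. For every Boolean circuit of size $s$ computing a map $F:\{0,1\}^n\to\{0,1\}^n$, we construct a memristive circuit with $O(s^2)$ devices and bounded sources that iterates $F$ from a prepared initial state. It tolerates noise of a small amplitude independent of $s$. Under these assumptions, attracting periodic orbits exist, no strict Lyapunov function exists in general, and predicting the asymptotic behavior of one memristor is PSPACE-hard. The same holds for the flipped device model if two sufficiently different decay rates are allowed.

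**Keywords:** memristive circuits; Lyapunov functions; oscillations; computational universality

## 1. Introduction

Memristors are resistors whose resistance depends on the history of the current. Proposals for general-purpose computation with them rely on additional hardware, such as a control unit [1], externally sequenced pulses [2], or capacitors [3]. Caravelli [4] asked what memristors can compute by themselves. Starting from the network equation of [5], he proposed an approximate Lyapunov function, compared the circuit with a Hopfield network, and argued that it performs a local binary optimization. He left open the computational class of these circuits. He also noted that his argument fails when a memory variable reaches the end of its range.

Later work found Lyapunov functions that are exact away from saturation [6,7,8]. Saturation was tested numerically in [6], and it is stated in [7] that these passive circuits approach an equilibrium under constant voltage. The constructions known to us agree with this picture. Metastable memristive lines transmit and combine signals, but must be reset from outside [9]. The reactance-less oscillator of [10] contains active comparators. Oscillations have been measured in small networks of non-ideal devices [11], but have not been derived from the network equation.

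In this paper we show that saturation changes the picture. For identical volatile memristors with a sufficiently large OFF/ON ratio, a suitable circuit generates its own clock and uses it to execute any finite-state program. The overhead is polynomial, and the circuit is an ordinary graph with one memristor and one constant source on each edge.

The closest result of this kind is the universality of continuous-time Hopfield networks, due to Šíma and Orponen [12]. There a Lyapunov function forces the clock to run down, and exponentially long computations use exponentially large weights. Our clock never stops, and all parameters remain bounded. We borrow from [12] the plan of letting a strong clock drive weak logic. The clock resembles the thyratron ring counter [13], with memristors in place of the commutating capacitors. The logic follows the multiphase scheme for two-terminal devices of Goto et al. [14].

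We describe the construction in the main text and give the estimates in the Appendices.

## 2. Memristive circuits

Consider a directed graph with $N$ edges, with parallel edges allowed. Edge $e$ carries a constant source $S_e$ in series with a memristor of resistance $R_{on}x_e+R_{off}(1-x_e)$. The network equation [5,7] is

$$
\frac{d\vec x}{dt}=\frac1\beta(I-\chi\Omega X)^{-1}\Omega\vec S-\alpha\vec x,\qquad \vec x\in[0,1]^N. \tag{1}
$$

Here $X=\mathrm{diag}(\vec x)$, $\chi=1-R_{on}/R_{off}$, and $\Omega$ is the orthogonal projector on the cycle space. We call the right-hand side the *drift*. Saturation is hard and non-absorbing: a variable at an endpoint stays there exactly as long as its drift does not point inward.

We rescale time and sources so that $\alpha=\beta=1$, and put $w=1-x$ and $\varepsilon=R_{on}/R_{off}$. The vector $\vec i=(I-\chi\Omega X)^{-1}\Omega\vec S$ solves Kirchhoff's laws for the resistances $\varepsilon+(1-\varepsilon)w_e$. Adding a measurable disturbance $\zeta$ before saturation, we obtain

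$$
\dot w_e=1-w_e-i_e+\zeta_e(t). \tag{2}
$$

This is called the direct parametrization in [8]. The inequivalent flipped parametrization has the same resistances and the dynamics

$$
\dot w_e=\alpha_ew_e-i_e+\zeta_e(t). \tag{3}
$$

References [4,6] use (3) with all $\alpha_e$ equal. All norms below are maximum norms.

**Theorem 1.** *There are absolute constants $\kappa_0$ and $C$ such that, for each ratio $R_{off}/R_{on}\ge\kappa_0$, there is $\gamma>0$ with the following property. Let $F:\{0,1\}^n\to\{0,1\}^n$ be given by a Boolean circuit of size $s\ge n$. One can construct in polynomial time a circuit obeying (2), with at most $Cs^2$ identical memristors and rational sources $|S_e|\le C$, and for each $\sigma\in\{0,1\}^n$ a rational state $\vec w^\sigma$.*

*For every solution with $\|\vec w(0)-\vec w^\sigma\|\le\gamma$ and $\|\zeta(t)\|\le\gamma$, there are times $0=\tau_0<\tau_1<\cdots$ with $1\le\tau_{m+1}-\tau_m\le Cs$ such that, for $j=1,\dots,n$,*

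$$
w_j(\tau_m)\ge\tfrac12\ \text{ if }F^m(\sigma)_j=1,\qquad
w_j(\tau_m)\le\tfrac1{100}\ \text{ if }F^m(\sigma)_j=0.
$$

*If $F^m(\sigma)_j=0$ for all $m\ge0$, then $w_j(t)\le1/100$ for all $t\ge0$.*

**Theorem 2.** *For every ratio $R_{off}/R_{on}\ge\kappa_0$, some circuit obeying (1) has a nonconstant periodic orbit that all nearby solutions reach in finite time. For this circuit, no function of the state decreases strictly along every nonconstant solution.*

**Theorem 3.** *For every sufficiently large $a$, Theorems 1 and 2 hold for the flipped model (3) with $\alpha_e\in\{1,a\}$. The constants may then depend on $a$.*

### 2.1. Two facts about saturated dynamics

A saturated system on a box, with Lipschitz drift and bounded disturbance, has a unique forward solution. Indeed, it is a Lipschitz perturbation of the evolution generated by the normal cone of the box [15]. We use two elementary facts.

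**(F1)** Saturation never increases the distance between corresponding coordinates of two solutions. If the drift has Lipschitz constant $\Lambda$, Gronwall's inequality therefore gives

$$
\|w(t)-\tilde w(t)\|\le e^{\Lambda t}\Big(\|w(0)-\tilde w(0)\|+\int_0^t\|\zeta-\tilde\zeta\|\Big).
$$

**(F2)** A coordinate at distance $d$ from an endpoint, pushed toward it with speed at least $v$, sits exactly at that endpoint after time $d/v$.

The second fact erases small errors, and so prevents them from accumulating.

## 3. Clock and logic

We first design an idealized circuit out of resistors, batteries and *elements*. An element with parameters $(c,\theta)$ has resistance $cw$ and obeys $\dot w=1-w-i/\theta$ on $[0,1]$. We then replace every component by identical memristors.

### 3.1. The clock

The clock has a ground and four nodes $j\in\mathbb Z/4$ with potentials $u_j$. Each node has three branches:

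- a unit resistor leading to a supply of voltage $2$;
- a *timer* leading to ground, which is an element $(c,c/k)$;
- a *link* leading to node $j+1$, which is an element $(15/4,15/(4\lambda))$ in series with a resistor $1/4$ and an opposing unit battery.

Let $A_j\in[0,c]$ and $B_j\in[1/4,4]$ be the resistances of the timer and of the link, and let $I_j$ and $J_j$ be their currents. With $f(A)=c-A$ and $b(B)=4-B$, the equations are

$$
\begin{gathered}
\dot A_j=f(A_j)-kI_j,\qquad \dot B_j=b(B_j)-\lambda J_j,\\
u_j=A_jI_j,\qquad J_j=\frac{u_j-u_{j+1}-1}{B_j},\qquad I_j=2-u_j+J_{j-1}-J_j .
\end{gathered} \tag{4}
$$

The second line is a linear system for the $I_j$ with matrix $I+Y\,\mathrm{diag}(A)$, where $Y$ is positive definite. It is thus invertible on the whole state space, including $A_j=0$.

Let $Z_j$ be the state with $A_j=L$ and $B_j=1/4$, all other timers at $0$, and all other links at $4$. Here $L$ is a constant to be chosen. Put $u_*=23/21$.

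**Lemma 1.** *Given $H\ge3$ and $0<\delta<1$, there are $L,\lambda,k,c$ and $0<\eta\le1/2$ with the following property. Every solution of (4) that starts within $\eta$ of $Z_0$, with disturbances at most $\eta$, passes exactly through $Z_1,Z_2,\dots$ at times $t_1<t_2<\cdots$. Set $t_0=0$ and call $[t_{m-1},t_m]$ slot $m$. Then:*

1. *the length of each slot is within $\delta$ of $H$;*
2. *$|u_j|\le2$ at all times, and $|u_j-u_*\mathbf 1_{j\equiv m}|\le\delta$ on $[t_{m-1}+\delta,t_m]$;*
3. *in slot $m$, the drift of $A_{m+1}$ is at most $-1$ and that of $B_{m+1}$ is at least $1$.*

The proof is in Appendix A, and the mechanism is as follows. When timer $0$ becomes conducting, link $0$ is still conducting, and its battery pulls node $1$ below ground. The reversed current raises the resistance of timer $1$. Link $0$ then becomes resistive, the potential of node $1$ rises, and link $1$ becomes conducting. The decay term keeps timer $1$ resistive long enough for all this to happen. When timer $1$ finally conducts again, the sequence repeats one node further on.

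### 3.2. The gates

A *cyclic NOR network* has layers indexed by $\ell\in\mathbb Z/d$, where $4$ divides $d$. Each gate has one or two inputs in the preceding layer and feeds at most two gates in the next. We write $g'\sim g$ if either gate feeds the other. Fix

$$
H=10^4,\qquad \mu=10^{-3},\qquad \omega=10^{-5},\qquad (h_0,h_1,h_2,h_3)=(0,\,0.12,\,0.2,\,0.2),
$$

with the index of $h$ taken modulo $4$.

A gate $g$ in layer $\ell$ is an element $(1,1)$ between ground and a node of potential $v_g$. We join this node to each neighboring gate by a conductance $5\mu$, and to clock node $j$ by a conductance $5h_{j-\ell}/u_*$. These conductances sum to less than $5$. One more resistor, leading to ground through a battery, brings the total to $5$. We choose this battery so that Kirchhoff's laws give

$$
\begin{gathered}
\dot w_g=\frac{w_g(0.8-w_g)-e_g}{0.2+w_g},\qquad v_g=\frac{w_g(0.2+e_g)}{0.2+w_g},\\
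e_g=\sum_j h_{j-\ell}\frac{u_j}{u_*}+\mu\Big(\sum_{g'\sim g}v_{g'}-0.12\Big).
\end{gathered} \tag{5}
$$

A gate is *low*, with value $0$, if $w_g\le\omega$. It is *high*, with value $1$, if $w_g\ge1/2$. In slot $m$, the layers $\ell\equiv m$ *decide*, the layers $\ell\equiv m-1$ *hold*, and the others *reset*. All congruences are modulo $4$.

**Lemma 2.** *There is an absolute constant $0<\delta\le0.01$ with the following property. Let the $u_j$ satisfy items 1 and 2 of Lemma 1, and let the disturbances in (5) be at most $\delta$. Suppose that at time $t_{m-1}$ each gate in the layers $\equiv m-1$ is low or high, and the layers $\equiv m,m+1$ are low. Then at time $t_m$:*

- *each gate in the layers $\equiv m$ has the NOR of the values its inputs had at $t_{m-1}$;*
- *the layers $\equiv m+1,m+2$ are low.*

*A gate that starts the slot low, and is not a deciding gate with result $1$, stays at most $2\omega$ and ends the slot low. In any state, a resetting gate has drift at most $-0.02$ on $[t_{m-1}+\delta,t_m]$.*

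The proof is in Appendix B. The couplings are symmetric, but information moves in one direction, because the successors of a deciding gate are kept low.

### 3.3. Reduction to identical memristors

Round the clock parameters to nearby rationals. Multiply all voltages and currents by a fixed integer $D$ that clears the denominators below.

*Elements.* Replace an element $(c,\theta)$ by a *block* of $D\theta$ parallel strings, each made of $D\theta c$ equally oriented memristors with zero sources. If all of them have state $w$, the block has resistance $c(w+\varepsilon(1-w))$ and each device carries the current $i/\theta$. We choose one device in each block as its *representative*.

*Resistors and batteries.* Join two nodes by two oppositely oriented memristors with sources $E-K$ and $-E-K$. At $w=1$ and terminal voltage $V$, their currents are $\pm(V+E)-K$. If $K>|V+E|+1$, both currents are below $-1$, so both devices remain saturated. The net current is $2(V+E)$, which is that of a resistor $1/2$ with a battery $E$. Series and parallel copies give all rational values.

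*Loading.* For a network with $G$ gates, make each clock branch $M$ times wider, where $M$ is a fixed large multiple of $G+1$. This multiplies its number of parallel strings by $M$ and leaves (4) unchanged.

A *prepared state* has all resistor devices at $1$, each block uniform, each gate at $0$ or $1$, and the clock within $\eta/2$ of $Z_0$.

**Lemma 3.** *Take $\delta$ from Lemma 2 and the clock from Lemma 1. The rounding, $D$, $K$, $M/(G+1)$ and $\kappa_0$ can be fixed independently of the NOR network so that the following holds. For each ratio at least $\kappa_0$ there is $\gamma>0$, also independent of the network, such that along every solution starting within $\gamma$ of a prepared state, with $\|\zeta\|\le\gamma$, the representatives obey (4) and (5) with disturbances at most $\eta$ and $\delta$ respectively. If $\zeta=0$, then from time $t_4$ on all blocks are uniform and all resistor devices are at $1$.*

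The proof is in Appendix C.

**Proof of Theorem 1.** Represent each bit together with its complement. By De Morgan's laws, $F$ then has a circuit of size $O(s)$ made of AND, OR and copy gates. Evaluate one gate per stage while copying all existing wires, and keep only the $2n$ outputs in the last stage. No wire is used more than twice in a stage. Each stage takes two NOR layers, since

$$
y\vee z=\mathrm{NOR}(\mathrm{NOR}(y,z)),\quad
y\wedge z=\mathrm{NOR}(\mathrm{NOR}(y),\mathrm{NOR}(z)),\quad
y=\mathrm{NOR}(\mathrm{NOR}(y)).
$$

Pad to an even number of stages and identify the last layer with the first. This gives a cyclic NOR network with $d=O(s)$ layers and $G=O(s^2)$ gates. Its realization has $O(G)$ memristors and bounded rational sources.

Choose a rational prepared state as follows. Layer $0$ encodes $\sigma$. The layers $4,8,\dots,d-4$ hold the values that they take when the network is evaluated on $\sigma$. All other gates are at $0$. Decrease $\gamma$, if necessary, so that the initial hypotheses of Lemmas 1 and 2 hold.

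By Lemmas 1–3 and induction on the slot, the data advance by one layer per slot. Thus layer $0$ encodes $F^m(\sigma)$ at $\tau_m=t_{md}$. We take memristor $j$ to be the representative of the gate in layer $0$ that carries bit $j$.

Every decision of layer $0$, including those between the times $\tau_m$, produces an iterate of $\sigma$. If bit $j$ vanishes in all iterates, Lemma 2 therefore keeps $w_j\le2\omega$ forever. ∎

**Proof of Theorem 2.** Take the clock alone, with $\zeta=0$. From $t_4$ on, the full state is determined by the representatives, and these pass through $Z_1,Z_2,Z_3,Z_0$ repeatedly. By uniqueness, the solution is then periodic and nonconstant. The uniform state $Z_0$ is a prepared state on this orbit, so all solutions starting near it join the orbit in finite time. By (F1), the same is true near every point of the orbit. ∎

Theorem 3 is proved in Appendix D.

## 4. An application: asymptotic states and minimization

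Fix a device model covered by Theorem 1 or Theorem 3, and let $\zeta=0$. Heuristic formulas for the asymptotic state were proposed in [4]. For the present models, no polynomial-time rule can be correct in general unless $\mathrm P=\mathrm{PSPACE}$.

**Corollary 1.** *Given a circuit with rational sources, a rational initial state and a memristor $j$, it is PSPACE-hard to distinguish $\limsup_{t\to\infty}w_j(t)\ge1/2$ from $\sup_tw_j(t)\le1/100$.*

*Proof.* Fix a polynomial-space Turing machine for a PSPACE-complete language. For a given input, its one-step map $F$ on configurations has a Boolean circuit constructible in polynomial time. Add a bit $j$ that is initially $0$ and becomes permanently $1$ upon acceptance. Now apply Theorem 1. ∎

It is asked in [6], for the flipped model with identical devices, whether a quadratic unconstrained binary optimization (QUBO) problem can be embedded efficiently so that the dynamics minimizes it. For our models this is possible in a sampled sense.

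**Corollary 2.** *For every quadratic function on $\{0,1\}^n$ with integer coefficients, one can construct in polynomial time a memristive circuit and an initial state with the following property. The function, evaluated on $n$ output bits at the times $\tau_m$, is nonincreasing in $m$ and equals its global minimum for $m\ge2^n$.*

*Proof.* Let $F$ advance an $n$-bit counter and store the best counter value seen so far. ∎

This is an exhaustive search, and we claim no speed-up over digital computers.

## 5. Concluding remarks

Under constant voltage, identical volatile memristors with hard saturation and a large OFF/ON ratio can simulate any space-bounded computation with polynomial overhead. This does not conflict with passivity, since the sources supply power continuously. Nor does it conflict with Lyapunov identities derived in the interior of the cube, since our trajectories lie on its boundary. It does show that those identities cannot be extended to a general convergence theorem for (1).

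The result has three limitations. First, the proof gives a very large $\kappa_0$ and a very small $\gamma$, so it is not a practical design. Second, it concerns designed circuits and prepared states, and says nothing about random ones. Third, in the flipped model our clock needs two decay rates, so we make no claim for the single-rate equation of [4]. A natural next question is the smallest OFF/ON ratio at which (1) can oscillate.

## Appendix A. Properties of the clock

We prove Lemma 1. The constants are chosen in this order:

1. $L\ge\max(21,2/\delta)$;
2. $\vartheta\in(0,1/(10L)]$, small in terms of $L$;
3. $\lambda\ge\max(2100,1000/\delta)$;
4. $k$, large in terms of all the preceding constants;
5. $c\in[3L,\vartheta k]$.

Apart from smoothness in their arguments and in $c$, we use only these properties of $f$ and $b$:

$$
0\le f\le\vartheta k\ \text{ on }[0,3L],\qquad
f(4/\vartheta)>\vartheta k/3\ \text{ if }c=\vartheta k,\qquad
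0\le b\le4. \tag{6}
$$

In A.1–A.3 we follow the undisturbed solution that starts at $Z_0$.

### A.1. Commutation

Use the fast time $t'=kt$. While all $A_j\le3L$, we have $dA_j/dt'=-I_j+O(\vartheta)$ and $dB_j/dt'=O(\lambda/k)$. First drop the error terms. With $A_2=A_3=0$, equations (4) become

$$
4I_0=23-21u_0+16u_1,\qquad 4I_1=-7+16u_0-21u_1 .
$$

Substituting $u_j=A_jI_j$ gives

$$
I_0=\frac{92+371A_1}{Q},\qquad I_1=\frac{221A_0-28}{Q},\qquad Q=16+84(A_0+A_1)+185A_0A_1 .
$$

Thus $A_0$ decreases to $0$ at a speed bounded below. The variable $A_1$ stays at $0$ until $A_0=28/221$, and then increases. In this last part $|I_1|<I_0$, so $A_1<1$ when $A_0$ reaches $0$. Afterwards $A_0$ stays at $0$ and $I_1=-7/(4+21A_1)$. Hence $A_1$ reaches $2L$ at a finite time $t'_*$, which depends only on $L$.

Along this solution $-1/3\le u_1\le0$ and $0\le u_0\le23/21$. Consequently

$$
I_2=2+u_1/4>1,\qquad I_3=2+u_0/4>1,\qquad J_1,J_2,J_3\le-1/4 .
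$$

These currents push $A_2,A_3,B_1,B_2,B_3$ against their endpoints, and they still do so when $f$ and $b$ are restored.

By (F1) and (F2), if $\vartheta$ and $\lambda/k$ are small, the true solution at time $t^\circ=t'_*/k$ satisfies

$$
A_0=A_2=A_3=0,\qquad B_1=B_2=B_3=4,\qquad L<A_1<3L,\qquad B_0\le0.3 .
$$

This holds for every admissible $c$. We take $k$ so large that $t^\circ<\delta/2$.

### A.2. Recovery of the links

Write $A=A_1$, $u=u_1$, $p=1/B_0$ and $q=1/B_1$. We follow the solution after $t^\circ$ for as long as $A\ge L$. While the other five variables remain at their endpoints,

$$
I_1=\frac{2-p+q}{1+A(1+p+q)},\qquad u=AI_1 . \tag{7}
$$

Put $U=(2-p+q)/(1+p+q)$. For $p,q\in[1/4,4]$ we have $-1/3\le U\le4/3$, and $U\ge1$ exactly when $p\le1/2$. Moreover, $u$ lies between $0$ and $U$, and $|u-U|<1/L$.

The current $J_0=-p(u+1)$ lies in $[-10,-1/6]$. Hence $B_0$ increases strictly, reaches $4$ within time $24/\lambda$, and stays there.

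While $p>1/2$, we have $J_1=q(u-1)<0$, so $q$ remains $1/4$. Once $p=1/4$, we have $U-1\ge2/21$. Then $u-1\ge1/21$ and $J_1\ge1/84$, so the drift of $B_1$ is at most $4-\lambda/84\le-\lambda/100$. Thus $B_1$ reaches $1/4$ within a further time $375/\lambda$, and stays there.

At all times $J_1\ge-1/3$. Indeed, $q=1/4$ if $p>1/2$, and $u\ge1-1/L$ otherwise. Since $J_2=J_3=-1/4$, it follows that $I_0,I_2,I_3>1$. The other five variables therefore do remain at their endpoints.

We conclude that from time $\delta$ on, and for as long as $A\ge L$,

$$
B_0=4,\qquad B_1=1/4,\qquad U=u_*,\qquad u>1 . \tag{8}
$$

### A.3. Choice of the delay

Let $\mathcal C$ be the set of $c\in[3L,\vartheta k]$ for which $A>L$ throughout $[t^\circ,H]$. It is relatively open, by (F1) applied to the variables $A_j/c$ and $B_j$.

*The value $3L$ is not in $\mathcal C$.* Otherwise (8) and $A\le3L$ would give

$$
\dot A\le\vartheta k-\frac{k}{3L}\le-\frac{k}{5L}
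$$

on $[\delta,H]$. This is impossible for $k>10L^2$.

*The value $\vartheta k$ is in $\mathcal C$.* Since $\dot B_0\le11\lambda$, we have $p\ge3$ for a time $1/(330\lambda)$ after $t^\circ$. During this time $q=1/4$, and (7) gives $I_1\le-3/(4+24A)$. If $k/\lambda$ is large, $A$ therefore increases to $4/\vartheta$. At that level $kI_1=ku/A\le\vartheta k/3$ for all $p$ and $q$. By (6) the drift there is positive, so $A$ never falls below $4/\vartheta$ again.

Now set $c=\inf\mathcal C$. Then $c\notin\mathcal C$, and by continuity $A\ge L$ on $[t^\circ,H]$. Hence $A=L$ at some time in $(t^\circ,H]$.

Suppose that this time is smaller than $H$. Then $A$ has a local minimum there, so $\dot A=0$ and $u=Lf(L)/k\le1/10$. It follows that $U<1$ and $p>1/2$. Near this time $q$ is therefore constant, and $p$ is smooth with $\dot p<0$. By (7),

$$
\frac{\partial I_1}{\partial p}=-\frac{1+A(3+2q)}{(1+A(1+p+q))^2}<0 .
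$$

Thus $\ddot A=-k\,(\partial I_1/\partial p)\,\dot p<0$, which is impossible at a minimum.

We conclude that $A(H)=L$. By (8), the state at time $H$ is $Z_1$. At this state $\dot A\le\vartheta k-k/L<0$, and the other seven drifts point strictly outward.

### A.4. Stability

Choose a compact neighborhood of $Z_1$ on which these eight drifts keep their strict signs and $|u_j-u_*\mathbf 1_{j\equiv1}|<\delta$. Choose $0<r<\delta$ so that the solution just constructed lies in its interior for $|t-H|\le r$.

By (F1), a disturbed solution is within $O(\eta)$ of this solution on $[0,H+r]$. For small $\eta$, (F2) shows that its seven other coordinates sit at their endpoints throughout $[H-r/2,H+r]$. Its coordinate $A_1$ is above $L$ at the start of this interval and below $L$ at the end. Hence it passes exactly through $Z_1$.

This proves item 1 for the first slot. Item 2 follows from the voltage bounds in A.1 and A.2, from (8), and from $1/L\le\delta/2$. Item 3 follows because $I_2>1$ and $J_2=-1/4$ along the undisturbed solution on $[0,H]$. For both items we decrease $r$ and $\eta$ if necessary.

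The next slot starts exactly at $Z_1$. Rotational symmetry and induction complete the proof. ∎

## Appendix B. Properties of the gates

We prove Lemma 2. For fixed $w$ and $u$, equations (5) define $v$ as the fixed point of a contraction with constant $4\mu$. For bounded $u$, the drift is therefore Lipschitz in $(w,u)$, with a constant independent of the network.

First take $u_j=u_*\mathbf 1_{j\equiv m}$ throughout the slot, with no disturbance. The contraction then preserves $[0,1/2]^G$. Hence all $v_g\ge0$ and $|e_g-h_{m-\ell}|\le0.002$. A low gate has $v_g\le2.5\,\omega$.

*Reset.* Here $e_g\ge0.198$, while $w(0.8-w)\le0.16$. The drift is at most $-0.03$, so $w_g$ decreases to $0$ within time $34$.

*Hold.* Here $0.118\le e_g\le0.122$. A low gate decreases to $0$. At $w=1/2$ we have $w(0.8-w)=0.15$, so a high gate stays high. Its potential is at least $\frac57\cdot0.318>0.22$.

*Decide.* The gate starts low. Its successors start low and are resetting, so they stay low. There are two cases.

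- If some input is high, then $e_g\ge\mu(0.22-0.12)=10^{-4}$. The gate decreases to $0$ within one unit of time.
- If all inputs are low, then $e_g\le\mu(10\omega-0.12)\le-10^{-4}$. The drift is at least $10^{-4}$ on $[0,0.8]$, so $w_g\ge0.8$ after time $8000<H-1$.

Thus every gate that should end low ends at $0$, and every deciding gate that should end high ends at $0.8$ or above.

The actual clock signal and the disturbance change the right-hand side by a term whose norm has integral $O(\delta H)$ over the slot. By (F1), a sufficiently small absolute $\delta$ keeps the actual solution within $\omega$ of the ideal one. After the first $\delta$ units of time, the drift changes by only $O(\delta)$ pointwise. These two bounds give all the assertions. ∎

## Appendix C. From elements to devices

We prove Lemma 3. For a block $\mathcal B$, let $\Delta_{\mathcal B}$ be the difference between its largest and smallest state. Let $\Delta$ be the maximum of all the $\Delta_{\mathcal B}$ and of $1-w$ over all resistor devices. We divide voltages and currents by $D$, and clock currents also by $M$.

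### C.1. Equations for the representatives

Let $\rho$ bound the rounding errors. After this normalization, the resistance of a block differs by $O(\rho+\varepsilon+\Delta)$ from that of the ideal element in the state of its representative. Each resistor and battery differs from its intended value by a relative error $O(\Delta)$, or by $O(\Delta)$ if that value is zero. The normalized current drawn from a clock node by all the gates is $O(G/M)$ times the largest potential.

The linear system in (4) has a bounded inverse on its compact state space. The system for the gate potentials is a contraction, with a bounded number of terms in each row. Hence these perturbations, when small, leave all potentials and normalized currents bounded, and change them by a proportional amount. The bounds are uniform in the network. We fix $K$ using the bound on the potentials.

Within one block, the resistances of any two strings agree up to a factor $1+\Delta_{\mathcal B}/\varepsilon$. The strings have a common voltage and a bounded mean current. For $\Delta\le\varepsilon$, their currents therefore differ by $O(\Delta_{\mathcal B}/\varepsilon)$.

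It follows that the representatives obey (4) and (5) with disturbances at most

$$
C_1(\rho+\varepsilon+G/M)+C_2(\Delta/\varepsilon+\gamma).
$$

Here $C_1$ depends only on the ideal clock, and $C_2$ may also depend on $D$ and $K$. Fix $\rho$, $M/(G+1)$ and $\kappa_0$ so that the first term is at most $\min(\eta,\delta)/2$. Given $\varepsilon\le1/\kappa_0$, choose $\Delta_0\le\varepsilon$ so that the second term obeys the same bound whenever $\Delta,\gamma\le\Delta_0$. It remains to prove that $\Delta<\Delta_0$ at all times.

### C.2. Synchronization of the blocks

Take $\gamma$ much smaller than $\Delta_0$, and so small that the clock starts within $\eta$ of $Z_0$. Suppose that $\Delta$ first reaches $\Delta_0$ at time $t_*$. Up to $t_*$, Lemma 1 and the last assertion of Lemma 2 apply.

A resistor device carries a current below $-1/2$, so it can only move toward $1$. For a block, the estimate on its string currents gives, almost everywhere,

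$$
\dot\Delta_{\mathcal B}\le C_3\Delta_{\mathcal B}/\varepsilon+2\gamma . \tag{9}
$$

Among any four consecutive slots, there is one during whose last unit of time the representative of $\mathcal B$ sits at an endpoint and is pushed outward with a speed bounded below. For timers and links this follows from item 3 of Lemma 1. For gates it follows from the reset estimate in Lemma 2.

The other devices of the block lie within $\Delta_0$ of that endpoint, and their right-hand sides differ from that of the representative by $O(\Delta_0/\varepsilon+\gamma)$. We may assume $\Delta_0$ small enough that (F2) brings all of them to the endpoint. Thus $\Delta_{\mathcal B}$ vanishes at least once in every subinterval of $[0,t_*]$ of length $T=5(H+1)$.

Since $\Delta_{\mathcal B}(0)\le2\gamma$, inequality (9) now gives

$$
\Delta(t_*)\le2\gamma(1+T)e^{C_3T/\varepsilon}.
$$

For $\gamma$ small in terms of $\varepsilon$ alone, this is less than $\Delta_0$, a contradiction.

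If $\zeta=0$, each block becomes uniform during the first four slots. It then stays uniform, by (9) without the term $2\gamma$. The resistor devices reach $1$ within the first slot. ∎

## Appendix D. The flipped model

We prove Theorem 3. The timers are built from devices with $\alpha_e=a$, and everything else from devices with $\alpha_e=1$.

*Clock.* Equations (4) hold with $f(A)=aA$ and $b(B)=B-1/4$. Choose $L$, $\vartheta$ and $\lambda$ as before, and put $k=3La/\vartheta$. This is large when $a$ is large. Then $0\le f\le\vartheta k$ on $[0,3L]$, and $f(4/\vartheta)=4k/(3L)>\vartheta k/3$. So (6) holds and Appendix A applies.

*Gates.* Use elements of resistance $w$ with $\dot w=w-5i$, and take $(h_0,h_1,h_2,h_3)=(0,0.05,0.3,0.3)$. Choose the batteries so that

$$
\dot w_g=w_g-\frac{5e_g}{0.2+w_g},\qquad v_g=\frac{w_ge_g}{0.2+w_g},\qquad
e_g=\sum_jh_{j-\ell}\frac{u_j}{u_*}+\mu\Big(\sum_{g'\sim g}v_{g'}-0.02\Big).
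$$

Under the ideal clock, the contraction preserves $[-1/2,1/2]^G$, so $|e_g-h_{m-\ell}|\le0.003$. The neighbors of a deciding gate are holding or resetting. They therefore have $v_g\ge0$, and $v_g\le2\omega$ if they are low. The cases of Appendix B become the following.

- A resetting gate has drift at most $-0.2$.
- A holding gate has $0.235\le5e_g\le0.265$. If low, it decreases to $0$. If high, it stays high, because $w(0.2+w)=0.35$ at $w=1/2$. Its potential is then at least $0.033$.
- A deciding gate with a high input has $5e_g\ge6\cdot10^{-5}$, and decreases to $0$.
- A deciding gate with only low inputs has drift at least $w_g+7\cdot10^{-5}$, and reaches $1$ within the slot.

The perturbation argument of Appendix B now gives Lemma 2.

*Devices.* A negative current still pushes a resistor device toward $w=1$. The decay term contributes at most $a\Delta_{\mathcal B}$ to (9). Appendix C therefore applies, with constants depending on $a$. Theorems 1 and 2 follow from the three lemmas as before. ∎

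## References

1. F. L. Traversa, M. Di Ventra, Universal memcomputing machines, IEEE Trans. Neural Netw. Learn. Syst. 26, 2702 (2015).
2. J. Borghetti et al., 'Memristive' switches enable 'stateful' logic operations via material implication, Nature 464, 873 (2010).
3. M. D. Pickett, R. S. Williams, Phase transitions enable computational universality in neuristor-based cellular automata, Nanotechnology 24, 384002 (2013).
4. F. Caravelli, Asymptotic behavior of memristive circuits, Entropy 21, 789 (2019); arXiv:1712.07046.
5. F. Caravelli, F. L. Traversa, M. Di Ventra, Complex dynamics of memristive circuits: analytical results and universal slow relaxation, Phys. Rev. E 95, 022140 (2017).
6. F. C. Sheldon, F. Caravelli, C. Coffrin, Fully analog memristive circuits for optimization tasks: a comparison, arXiv:2009.00758.
7. F. Caravelli, F. C. Sheldon, F. L. Traversa, Global minimization via classical tunneling assisted by collective force field formation, Sci. Adv. 7 (2021); arXiv:2102.03385.
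8. F. Barrows, F. Sheldon, F. Caravelli, Network analysis of memristive device circuits: dynamics, stability and correlations, arXiv:2402.16015.
9. V. A. Slipko, Y. V. Pershin, Metastable memristive lines for signal transmission and information processing applications, Phys. Rev. E 95, 042213 (2017).
10. M. A. Zidan et al., Memristor-based reactance-less oscillator, Electron. Lett. 47, 1220 (2011).
11. E. Gale, B. de Lacy Costello, A. Adamatzky, Emergent spiking in non-ideal memristor networks, arXiv:1210.8024.
12. J. Šíma, P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, Neural Comput. 15, 693 (2003).
13. C. E. Wynn-Williams, The use of thyratrons for high speed automatic counting of physical phenomena, Proc. R. Soc. Lond. A 132, 295 (1931).
14. E. Goto et al., Esaki diode high-speed logical circuits, IRE Trans. Electron. Comput. EC-9, 25 (1960).
15. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland (1973).
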